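# TKFAC Is Asymptotically Optimal among Sums of Kronecker Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) replaces each block of the Fisher information matrix (FIM) by the Kronecker product with the same partial traces. Its authors left open whether it is more accurate than KFAC. We show that in a fully-connected layer of width $n$, TKFAC approximates the population FIM asymptotically as well as **every sum of $n/\mathrm{polylog}(n)$ Kronecker products**, in both the Frobenius norm and the trace norm. This holds even when its error is a constant fraction of the block. The activations are assumed to satisfy a Poincaré inequality and to have effective dimension of order $n$. The weights need not be random, and the backpropagated derivatives may depend on the activations in any way, subject to a weak moment bound.

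For layers with shared weights, we prove that treating activations and derivatives as independent is optimal in the same sense, in trace norm. This holds for up to $n/\mathrm{polylog}(n)$ locations, and at every image size for fully convolutional networks with stationary activations. The limits on the number of terms and on the number of locations are both sharp up to logarithmic factors.

## 1 Introduction

Natural gradient descent preconditions the gradient by the inverse of the FIM. For a layer with $n$ inputs and $n$ outputs, the corresponding block has $n^4$ entries, so it has to be approximated. KFAC (Martens and Grosse, 2015) treats activations and backpropagated derivatives as independent, which turns the block into one Kronecker product. The two are in fact dependent, and later methods try to recover some of the lost information. They choose the factors differently, correct the eigenvalues, or add further Kronecker products.

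TKFAC (Gao et al., 2020) takes its factors from the partial traces of the block. Gao et al. obtain a smaller upper bound for its error than for the error of KFAC. They point out that this does not compare the errors themselves, and that such a comparison may be hard to prove. For convolutions, they also assume that the gradient contributions of different locations are uncorrelated. Behind both points lies a general question: how much of the dependence between activations and derivatives can Kronecker products capture?

We show that in a wide layer with concentrated activations, TKFAC already captures asymptotically all that they can. Its error need not be small, but even $n/\mathrm{polylog}(n)$ optimally chosen Kronecker products remove only a vanishing fraction of the block's norm from it. A sum of $s$ products takes about $sn^3$ operations to apply, and the dense block takes $n^4$. Up to logarithms, the result therefore covers every Kronecker sum that is cheaper to apply than the block itself.

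The contributions are the following.

1. For fully-connected layers, the Frobenius error of TKFAC exceeds that of the best $s$-term sum by $O(\log^2 n\,(s/n)^{1/4})\|F\|_F$. For centered activations, $s/n$ improves to $s/n^2$ (Theorem 4.1). In particular, TKFAC is asymptotically never worse than KFAC, and it can be better by a constant.
2. The Frobenius norm can be dominated by a few large eigenvalues. Our main theorem proves optimality in the trace norm, and it allows shared weights (Theorems 4.2 and 5.1). Eigenvalue corrections to TKFAC also vanish.
3. For convolutions with up to $n/\mathrm{polylog}(n)$ locations, a condition on second moments of the derivatives can replace the assumption of Gao et al. When the backward pass is local, Theorem 4.2 holds at every image size (Section 5).
4. The conclusions fail with $cn$ Kronecker terms, and they fail with $cn$ locations, for every $c>0$ (Section 6).

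Section 2 reviews earlier work and Section 3 collects notation and tools. Section 4 proves the two main theorems, Section 5 derives their consequences, and Section 6 gives examples. Section 7 concludes.

## 2 Related work

Martens and Grosse (2015) express the error of KFAC through third and fourth cumulants. The nearest $s$-term Kronecker sum in Frobenius norm is given by a singular value decomposition (Van Loan and Pitsianis, 1993), and Koroko et al. (2022) and Yudin et al. (2025) build optimizers on such fits. Morwani et al. (2024) interpret the partial-trace product as one step of power iteration towards the nearest single product. EKFAC (George et al., 2018) is Frobenius-optimal among matrices that are diagonal in the eigenbasis of KFAC. Our question is how much such improvements can gain.

Shared weights are treated by Grosse and Martens (2016), Martens et al. (2018) and Eschenhagen et al. (2023), under independence assumptions or with exactness results for linear networks. The work closest to ours is Lugherini and Hosseini (2026). They split the block into products of second moments and covariance terms, and measure these terms in trained networks. They also prove an error floor for Kronecker products with symmetric factors, which is zero without weight sharing. We prove that, under our hypotheses, the entire covariance part is an error floor for long sums with arbitrary factors. Benigni and Paquette (2025) and Dong et al. (2025) study the spectrum and block structure of curvature matrices for shallow networks with random weights.

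Several of our tools are borrowed. Modeling data by concentrated vectors follows Louart and Couillet (2018). Lemma 3.2 and its proof are due to Huang and Tropp (2021). Iterating such an inequality to bound a matrix-valued quadratic form goes back to Haagerup and Pisier (1993). The idea that tests with a bounded partial transpose cannot see the commutation matrix comes from quantum data hiding (DiVincenzo et al., 2002).

## 3 Background and notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a random matrix, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The orthogonal projection onto a subspace $\mathcal U$ is $\Pi_{\mathcal U}$.

### 3.1 Layers and their Fisher blocks

A layer applies an $m\times d$ weight matrix at $\ell$ locations. Its inputs are the columns of $\mathcal A=[a_1,\dots,a_\ell]\in\mathbb R^{d\times\ell}$. Its pre-activation derivatives are the columns of $\mathcal G=[g_1,\dots,g_\ell]\in\mathbb R^{m\times\ell}$. A fully-connected layer has $\ell=1$, and in a convolution the $a_t$ are patches.

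The weights are fixed, and expectations are over inputs and labels. The gradient is $\mathcal G\mathcal A^\top$, so the Fisher block is

$$F=\mathbb E[\operatorname{vec}(\mathcal G\mathcal A^\top)\operatorname{vec}(\mathcal G\mathcal A^\top)^\top]=\sum_{t,u}\mathbb E[a_ta_u^\top\otimes g_tg_u^\top].$$

Replacing $\mathcal A$ by an independent copy gives

$$F_{\rm ind}=\sum_{t,u}\mathbb E[a_ta_u^\top]\otimes\mathbb E[g_tg_u^\top].$$

### 3.2 Kronecker product

Let $\mathcal K_s$ be the set of sums $\sum_{j\le s}X_j\otimes Y_j$, with arbitrary $X_j\in\mathbb R^{d\times d}$ and $Y_j\in\mathbb R^{m\times m}$. The rearrangement $\mathcal R(X\otimes Y)=\operatorname{vec}X(\operatorname{vec}Y)^\top$ extends to a Frobenius isometry. It maps $\mathcal K_s$ onto the matrices of rank at most $s$.

For $M=\sum_{\alpha,\beta}e_\alpha e_\beta^\top\otimes M_{\alpha\beta}$, the partial traces and the partial transpose are

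$$\operatorname{tr}_1M=\sum_\alpha M_{\alpha\alpha},\qquad \operatorname{tr}_2M=(\operatorname{tr}M_{\alpha\beta})_{\alpha\beta},\qquad M^\Gamma=\sum_{\alpha,\beta}e_\alpha e_\beta^\top\otimes M_{\alpha\beta}^\top .$$

For $D,D'\in\mathbb R^{m\times d}$, put $D\boxtimes D'=(\operatorname{vec}D\,(\operatorname{vec}D')^\top)^\Gamma$. This matrix maps $\operatorname{vec}V$ to $\operatorname{vec}(D'V^\top D)$, so it equals $D^\top\otimes D'$ times a commutation matrix. Hence its operator norm is $\|D\|\|D'\|$ and its trace norm is $\|D\|_1\|D'\|_1$. Direct calculation gives

$$|\langle D\boxtimes D',X\otimes Y\rangle|=|\operatorname{tr}(XD'^\top YD)|\le\|D\|\|D'\|\|X\|_F\|Y\|_F,\tag{3.1}$$

$$v^\top(D\boxtimes D')v=\operatorname{tr}[(\mathcal G^\top D'\mathcal Z)(\mathcal G^\top D\mathcal Z)]\quad\text{for }v=\operatorname{vec}(\mathcal G\mathcal Z^\top).\tag{3.2}$$

Let $\nu(M)$ be the infimum of $\sum_j\|D_j\|\|D_j'\|$ over all representations $M=\sum_jD_j\boxtimes D_j'$. The transpose of $D\boxtimes D'$ is $D'\boxtimes D$, and a product of three such matrices again has this form. Thus $\nu$ is a norm with

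$$\|M\|\le\nu(M)=\nu(M^\top),\qquad \nu(M_1M_2M_3)\le\nu(M_1)\nu(M_2)\nu(M_3).\tag{3.3}$$

Multiplication by a Kronecker product of two orthogonal projections does not increase $\nu$.

We use *duality* in the following form. Let $J$ be a rearrangement of matrix entries, and suppose that $|\langle Q,M\rangle|\le x\|M\|+y\|J(M)\|$ for all $M$. Then $Q=R+P$ with $\|R\|_1\le x$ and $\|J(P)\|_1\le y$. Indeed, the assumed bound is the support function of the compact convex set of all such sums.

### 3.3 The trace-restricted approximation

The TKFAC approximation of a nonzero block $F$ is

$$T(F)=\frac{\operatorname{tr}_2F\otimes\operatorname{tr}_1F}{\operatorname{tr}F}.$$

Neither $F$ nor $T(F)$ changes when $(a_t,g_t)$ is replaced by $(a_t/\rho_t,\rho_tg_t)$ for nonzero random scalars $\rho_t$. So in every statement about TKFAC, the hypotheses need only hold after such a rescaling. KFAC does not have this invariance.

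**Lemma 3.1.** *If $B\neq0$ is a Kronecker product of positive semidefinite matrices, then*

$$\|T(F)-B\|_1\le\|\operatorname{tr}_2(F-B)\|_1+\|\operatorname{tr}_1(F-B)\|_1+|\operatorname{tr}(F-B)|.$$

*Proof.* Since $B=T(B)$,

$$T(F)-B=\operatorname{tr}_2(F-B)\otimes\frac{\operatorname{tr}_1F}{\operatorname{tr}F}+\frac{\operatorname{tr}_2B}{\operatorname{tr}B}\otimes\Big(\operatorname{tr}_1(F-B)-\operatorname{tr}(F-B)\frac{\operatorname{tr}_1F}{\operatorname{tr}F}\Big).$$

Each fraction has trace norm one. ∎

### 3.4 Poincaré inequality

A random vector $z$ is *$\sigma$-Poincaré* if $\operatorname{Var}h(z)\le\sigma^2\mathbb E|\nabla h(z)|^2$ for all locally Lipschitz $h$. Such a vector has finite moments of all orders and covariance at most $\sigma^2I$.

A standard Gaussian vector is $1$-Poincaré, and a Lipschitz map multiplies $\sigma$ by at most its Lipschitz constant. The property therefore passes from the input of a network to its activations, with a constant independent of the width, whenever the depth, the kernel sizes and the operator norms of the layers are bounded and the activation function is Lipschitz.

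For a family of matrices, let $\operatorname{row}(Y_i)$ place them side by side and let $\operatorname{col}(Y_i)$ stack them.

**Lemma 3.2** (Huang and Tropp, 2021). *Let $z$ be $\sigma$-Poincaré, let $p\in\{2,6,10,\dots\}$, and let $Y(z)$ be a matrix polynomial with at most $N$ rows and at most $N$ columns. Then*

$$\|Y-\mathbb EY\|_{L^p}\le p\sigma N^{1/p}\max\{\|\operatorname{row}(\partial_iY)\|_{L^p},\|\operatorname{col}(\partial_iY)\|_{L^p}\}.$$

*Proof.* First let $Y$ be symmetric. Put $q=p/2$, $S=\sum_i(\partial_iY)^2$ and $Z=Y(z)-Y(z')$, where $z'$ is an independent copy of $z$. Since $q$ is odd, $\mathbb EZ^q=0$.

Convexity gives $\big(\frac{x^q-y^q}{x-y}\big)^2\le\frac{q^2}2(x^{p-2}+y^{p-2})$. In an eigenbasis of $Z$, this shows that $\|\partial(Z^q)\|_F^2\le q^2\operatorname{tr}(Z^{p-2}(\partial Z)^2)$ for each partial derivative $\partial$. The pair $(z,z')$ is also $\sigma$-Poincaré. Applying this to the entries of $Z^q$, and then Hölder's inequality, we get

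$$\mathbb E\operatorname{tr}Z^p\le2\sigma^2q^2\,\mathbb E\operatorname{tr}(Z^{p-2}S)\le2\sigma^2q^2(\mathbb E\operatorname{tr}Z^p)^{1-1/q}(\mathbb E\operatorname{tr}S^q)^{1/q}.$$

Thus $(\mathbb E\operatorname{tr}Z^p)^{1/p}\le p\sigma(\mathbb E\operatorname{tr}S^q)^{1/p}$.

For general $Y$, apply this to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Then $\operatorname{tr}Z^p\ge2\|Y(z)-Y(z')\|^p$ and $\operatorname{tr}S^q\le N(\|\operatorname{row}(\partial_iY)\|^p+\|\operatorname{col}(\partial_iY)\|^p)$. Jensen's inequality finishes the proof. ∎

Applying the lemma to $|Xz|^2$ for a fixed matrix $X$, and solving the resulting quadratic inequality, gives

$$\|Xz\|_{L^p}\le(\mathbb E|Xz|^2)^{1/2}+2p\sigma\|X\|.\tag{3.4}$$

We also use the following consequence of Hölder's inequality and interpolation. For scalar random variables $w\ge0$ and $W$, and $r\ge2$,

$$\mathbb E|wW|\le\mathbb Ew\cdot\big(\|w\|_{L^2}/\mathbb Ew\big)^{2/r}\,\|W\|_{L^r}.\tag{3.5}$$

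## 4 Analysis of the approximation error

### 4.1 Fully-connected layers

Let $\ell=1$, and suppose that $A=\mathbb E[aa^\top]$ and $G=\mathbb E[gg^\top]$ are nonzero. We begin with the Frobenius norm, in which Gao et al. posed their question.

**Theorem 4.1.** *Let $a$ be $\sigma$-Poincaré and let $\kappa=\mathbb E|g|^4/(\mathbb E|g|^2)^2$ be finite. Let $p$ be the least element of $\{2,6,10,\dots\}$ with $p\ge\log(\kappa m)$, and put*

$$\theta=\frac{\sigma(\sigma^2+\|A\|)^{1/2}}{\|A\|_F}.$$

*There is an absolute constant $C$ such that, if $Cp^2\theta\le1$, then for every $s\ge1$,*

$$\|F-T(F)\|_F\le\min_{B\in\mathcal K_s}\|F-B\|_F+Cp^2\theta\,s^{1/4}\|F\|_F.$$

To read the bound, suppose that $d,m\le n$, $\kappa\le n^{O(1)}$ and $\operatorname{tr}A\ge cn\sigma^2$. Then $\|A\|_F\ge c\sqrt n\,\sigma^2$, so $\theta=O(n^{-1/4})$. If also $|\mathbb Ea|=O(\sigma)$, then $\theta=O(n^{-1/2})$. These are the rates stated in the introduction. KFAC belongs to $\mathcal K_1$, so it is one of the competitors.

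*Proof.* Put $q_X=a^\top Xa-\mathbb E\,a^\top Xa$. This depends only on the symmetric part of $X$. For symmetric $X$, Lemma 3.2 and (3.4) give

$$\|q_X\|_{L^p}\le2p\sigma\big((\mathbb E|Xa|^2)^{1/2}+2p\sigma\|X\|\big).$$

Since $\|A\|_F^2\le\|A\|\operatorname{tr}A$, we have $\sigma^2/\operatorname{tr}A\le\theta^2\le1$. With $\eta=6p^2\theta$, it follows that

$$\|q_X\|_{L^p}\le\eta\|A\|_F\|X\|_F,\qquad\|q_I\|_{L^p}\le\eta\operatorname{tr}A.\tag{4.1}$$

Let primes denote an independent copy of $(a,g)$. The variable $w=\langle g,g'\rangle^2$ has mean $\|G\|_F^2\ge(\operatorname{tr}G)^2/m$, so $\|w\|_{L^2}/\mathbb Ew\le\kappa m$. By (3.5), for any $X_1,\dots,X_k$,

$$\sum_j\|\mathbb E[q_{X_j}gg^\top]\|_F^2=\mathbb E\Big[w\sum_jq_{X_j}q'_{X_j}\Big]\le e^2\|G\|_F^2\Big\|\sum_jq_{X_j}q'_{X_j}\Big\|_{L^p}.\tag{4.2}$$

Suppose that the $X_j$ are orthonormal. Given the primed copy, the last sum is $q_X$ with $X=\sum_jq'_{X_j}X_j$. Two uses of (4.1) and Minkowski's inequality bound its $L^p$ norm by $\eta^2\|A\|_F^2\sqrt k$.

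Let $\Delta=F-A\otimes G$. Up to transposition, $\mathcal R(\Delta)$ is the map $X\mapsto\mathbb E[q_Xgg^\top]$. Its singular values therefore satisfy

$$\sum_{j\le k}s_j(\mathcal R(\Delta))^2\le e^2\eta^2\sqrt k\,\|A\otimes G\|_F^2.\tag{4.3}$$

If $B\in\mathcal K_s$, then $B-A\otimes G\in\mathcal K_{s+1}$. The Eckart–Young theorem gives

$$\|\Delta\|_F\le\|F-B\|_F+e\eta(s+1)^{1/4}\|A\otimes G\|_F.$$

It remains to compare $A\otimes G$ with $T(F)$. By (3.5), (4.1), and (4.2) with the single matrix $I$,

$$\|\operatorname{tr}_2\Delta\|_F\le e\eta\|A\|_F\operatorname{tr}G,\qquad\|\operatorname{tr}_1\Delta\|_F\le e\eta\operatorname{tr}A\,\|G\|_F,\qquad|\operatorname{tr}\Delta|\le e\eta\operatorname{tr}A\operatorname{tr}G.$$

So each of the three ingredients of $T(F)$ differs from that of $T(A\otimes G)=A\otimes G$ by a relative error of at most $e\eta$. For small $\eta$, this gives $\|T(F)-A\otimes G\|_F\le C\eta\|A\otimes G\|_F$.

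Finally, (4.3) with $k=1$ gives $\langle F,A\otimes G\rangle\ge(1-e\eta)\|A\otimes G\|_F^2$. Hence $\|A\otimes G\|_F\le2\|F\|_F$, and the theorem follows. ∎

### 4.2 The trace norm and shared weights

When $F$ has a few very large eigenvalues, Theorem 4.1 says little about the rest of the block. We now turn to the trace norm, where no Eckart–Young formula describes the best Kronecker sum. Fix a constant $K\ge1$.

**Assumption 4.1.** The dimensions satisfy $d,m\le n$, the quantity $\tau=\mathbb E\|\mathcal G\|_F^2$ is positive and finite, and:

- **(A1)** $\operatorname{vec}\mathcal A$ is $\sigma$-Poincaré for some $\sigma>0$, and $\operatorname{rank}\mathbb E\mathcal A\le K$.
- **(A2)** $\operatorname{tr}F_{\rm ind}\ge n\sigma^2\tau/K$.
- **(A3)** $\ell\sum_t\mathbb E|g_t|^4\le n^K\tau^2$.

The rank condition is automatic when all locations have the same mean. Condition (A2) holds if $\mathbb E[\mathcal A^\top\mathcal A]\succeq(n\sigma^2/K)I$. For $\ell=1$ it reads $\mathbb E|a|^2\ge n\sigma^2/K$. All three conditions concern only the separate laws of $\mathcal A$ and $\mathcal G$. Their dependence is unrestricted.

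**Theorem 4.2.** *For every $K\ge1$ and $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$, Assumption 4.1 holds, and $\ell,s\le n/\log^{36}n$, then*

$$\|F-F_{\rm ind}\|_1\le\min_{B\in\mathcal K_s}\|F-B\|_1+\varepsilon\operatorname{tr}F.$$

The proof constructs a test matrix that almost attains the trace norm of $F-F_{\rm ind}$ and is almost orthogonal to $F_{\rm ind}-B$. It rests on four lemmas, for which we fix some notation.

Pad with zeros so that $d=m=n$, and rescale so that $\sigma=\tau=1$. Put $f=\operatorname{tr}F_{\rm ind}$, so that $n\le Kf$. Let $p$ be the least element of $\{6,10,\dots\}$ with $p\ge\log n$. From here on, $C$ denotes constants depending only on $K$, and $n$ is large. Note that $\sqrt{\ell/n}\le Cp^{-18}$.

All matrices below have at most $n^4$ rows and columns when Lemma 3.2 is applied to them, so $N^{1/p}\le e^4$. Condition (A3) gives $\mathbb E\|\mathcal G\|_F^4\le n^K$. By (3.5), every random matrix $W$, however it depends on $\mathcal G$, satisfies

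$$\mathbb E\big[\|\mathcal G\|_F^2\|W\|^j\big]\le C\|W\|_{L^p}^j,\qquad j=1,2.\tag{4.4}$$

Write $\mathcal A=\bar{\mathcal A}+\mathcal Z$ with $\bar{\mathcal A}=\mathbb E\mathcal A$. Let $\mathcal Z'$ be a copy of $\mathcal Z$ independent of everything else. Put

$$v=\operatorname{vec}(\mathcal G\mathcal Z^\top),\qquad v'=\operatorname{vec}(\mathcal G\mathcal Z'^\top),\qquad\bar v=\operatorname{vec}(\mathcal G\bar{\mathcal A}^\top),$$

$$Q_0=\mathbb E[v'v'^\top],\qquad Q=\mathbb E[vv^\top]-Q_0,\qquad L=\mathbb E[v\bar v^\top],\qquad\bar F=\mathbb E[\bar v\bar v^\top].$$

Then

$$F_{\rm ind}=Q_0+\bar F,\qquad F-F_{\rm ind}=Q+L+L^\top.\tag{4.5}$$

Let the columns of $U$ be an orthonormal basis of the column space $\mathcal U$ of $\bar{\mathcal A}$. Then $\bar v=(U\otimes I)h$ for a random vector $h$ with $\mathbb E|h|^2\le f$. Hence $L=L_0(U\otimes I)^\top$, where $L_0=\mathbb E[vh^\top]$ has at most $Kn$ columns. For a matrix $N=\operatorname{col}(N_1,\dots,N_n)$ of the same size as $L_0$, put $N^\flat=\operatorname{row}(N_1,\dots,N_n)$.

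**Lemma 4.1.** *For all $M$ and $N$,*

$$|\langle Q,M\rangle|\le Cp^2\big(\sqrt{n\ell}\,\|M\|+\|M^\Gamma\|\big),\tag{4.6}$$

$$|\langle L_0,N\rangle|\le Cp\sqrt f\,\big(\sqrt\ell\,\|N\|+\|N^\flat\|\big),\tag{4.7}$$

$$|\langle F-F_{\rm ind},M\rangle|\le Cp^2\sqrt{\ell/n}\;f\,\max\{\|M\|,\|M^\Gamma\|\}.\tag{4.8}$$

*In particular, $\operatorname{tr}F=(1+o(1))f$.*

*Proof.* We have $\langle Q,M\rangle=\mathbb E[(\operatorname{vec}\mathcal G)^\top(Y-\mathbb EY)\operatorname{vec}\mathcal G]$, where

$$Y=(\mathcal Z\otimes I)^\top M(\mathcal Z\otimes I)=\sum z_{\alpha t}z_{\beta u}\,Y_{\alpha t,\beta u},\qquad Y_{\alpha t,\beta u}=e_te_u^\top\otimes M_{\alpha\beta}.$$

The derivatives of $Y$ are linear in $\mathcal Z$, so they are centered. Apply Lemma 3.2 to $Y$, and then to the row and the column of its derivatives. This bounds $\|Y-\mathbb EY\|_{L^p}$ by $Cp^2$ times the largest norm among four block arrangements of the coefficients.

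- With $(\alpha,t)$ indexing block rows and $(\beta,u)$ indexing block columns, we get $M\otimes\operatorname{vec}I_\ell(\operatorname{vec}I_\ell)^\top$ up to permutations. Its norm is $\ell\|M\|\le\sqrt{n\ell}\|M\|$.
- With the roles exchanged, we get $(M^\Gamma)^\top$ tensored with a commutation matrix. Its norm is $\|M^\Gamma\|$.
- With all blocks in one row, the squared norm is $\ell\|\operatorname{tr}_1(MM^\top)\|\le n\ell\|M\|^2$. The same bound holds for one column.

Together with (4.4), this proves (4.6).

Next, $\langle L_0,N\rangle=\mathbb E[(\operatorname{vec}\mathcal G)^\top Yh]$, now with $Y=\sum z_{\alpha t}\,e_t\otimes N_\alpha$. The column of its coefficients has norm $\sqrt\ell\|N\|$, and the row has norm $\|N^\flat\|$. Cauchy–Schwarz, (4.4) and Lemma 3.2 give (4.7).

For (4.8), take $N=M(U\otimes I)$. Summing over the columns $x$ of $U$, we have

$$N^\flat(N^\flat)^\top=\sum_x(x\otimes I)^\top(M^\Gamma)^\top M^\Gamma(x\otimes I),$$

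so $\|N^\flat\|\le\sqrt K\|M^\Gamma\|$. This bounds $\langle L,M\rangle$, and the same argument bounds $\langle L,M^\top\rangle$. Now use (4.5), (4.6) and $n\le Kf$. The last assertion is the case $M=I$. ∎

The factor $p^2$ in front of $\|M^\Gamma\|$ in (4.6) would make the degree of the polynomial in Lemma 4.3 grow with $n$. The next lemma removes it.

**Lemma 4.2.** *For all $M$, we have $|\langle Q,M\rangle|\le C\|M^\Gamma\|+C(n/p)\|M\|$.*

*Proof.* Let $\|M\|=1$, so that $\|M^\Gamma\|_F\le n$. Put $r=p^6$ and $\zeta=p^{12}/n$. The singular value decomposition gives

$$M^\Gamma=\sum_{j\le r}\lambda_j\operatorname{vec}D_j(\operatorname{vec}D_j')^\top+N,\qquad\|N\|\le n/p^3,\qquad\sum_{j\le r}\lambda_j\le np^3.$$

Here $\lambda_1=\|M^\Gamma\|$, and the families $(D_j)$ and $(D_j')$ are orthonormal.

The matrix $\sum_j(D_jD_j^\top+D_j'D_j'^\top)$ has trace $2r$. Let $\Pi$ be its spectral projection for $[0,\zeta]$. Then $I-\Pi$ has rank at most $2n/p^6$. Split $M=M_0+M_1+M_2$, where

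$$M_0=M-(I\otimes\Pi)M(I\otimes\Pi),\qquad M_1=\sum_{j\le r}\lambda_j(\Pi D_j)\boxtimes(\Pi D_j'),\qquad M_2^\Gamma=(I\otimes\Pi)N(I\otimes\Pi).$$

The matrix $M_0$ has norm at most $2$ and rank at most $4n^2/p^6$, so $\|M_0^\Gamma\|\le\|M_0\|_F\le4n/p^3$. Also $\|M_1\|\le\zeta np^3=p^{15}$, and hence $\|M_2\|\le2p^{15}$. By (4.6),

$$|\langle Q,M_0+M_2\rangle|\le Cp^2\big(p^{15}\sqrt{n\ell}+n/p^3\big)\le Cn/p.$$

For $M_1$, put $X=\operatorname{row}(\Pi D_j\mathcal Z)$ and $X'=\operatorname{row}(\Pi D_j'\mathcal Z)$. By (3.2) and Cauchy–Schwarz,

$$|v^\top M_1v|\le\lambda_1\|\mathcal G\|_F^2\|X\|\|X'\|.$$

The same holds for $v'$, with $\mathcal Z'$ in place of $\mathcal Z$. By (4.4), it suffices to prove $\|X\|_{L^p}\le C$. The proof for $X'$ is identical.

For $y=(y_1,\dots,y_r)$ with $y_j\in\mathbb R^\ell$, the covariance bound gives

$$\mathbb E|Xy|^2\le\Big\|\sum_jy_j^\top\otimes D_j\Big\|_F^2=|y|^2.$$

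So $\mathbb E[X^\top X]\preceq I$. The derivatives $X_{\alpha t}=\partial X/\partial z_{\alpha t}$ satisfy

$$\sum X_{\alpha t}X_{\alpha t}^\top=\ell\sum_j\Pi D_jD_j^\top\Pi\preceq\ell\zeta I,\qquad\sum X_{\alpha t}^\top XX^\top X_{\alpha t}=\big[\operatorname{tr}(D_j^\top\Pi XX^\top\Pi D_k)\big]_{jk}\otimes I_\ell.$$

The $r\times r$ matrix on the right is positive semidefinite, with trace at most $\zeta\|X\|_F^2\le\zeta r\ell\|X\|^2$. Therefore the row and the column of derivatives of $X^\top X$ both have norm at most $2\sqrt{\zeta r\ell}\,\|X\|$. Lemma 3.2 gives

$$\|X\|_{L^p}^2\le\|X^\top X\|_{L^p}\le1+Cp^{10}\sqrt{\ell/n}\,\|X\|_{L^p}.$$

Thus $\|X\|_{L^p}\le C$. ∎

**Lemma 4.3.** *For each $\delta\in(0,1)$ there is $\Lambda$, depending only on $K$ and $\delta$, such that some matrix $M$ satisfies*

$$\|M\|\le1,\qquad\nu(M)\le\Lambda,\qquad\langle Q,M\rangle\ge\|Q\|_1-C(\delta+1/p)n.$$

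*Proof.* By Lemma 4.2 and duality, $Q=R+\sum_j\lambda_jD_j\boxtimes D_j'$, where

$$\|R\|_1\le Cn/p,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j\le C,\qquad\|D_j\|_F=\|D_j'\|_F=1.$$

In each factor $D$, set the singular values above $1/(\delta\sqrt n)$ to zero, and call the result $\tilde D$. Then $\|D-\tilde D\|_1\le\delta\sqrt n$, while $\|D\|_1\le\sqrt n$. So $H=n\sum_j\lambda_j\tilde D_j\boxtimes\tilde D_j'$ satisfies

$$\|H\|\le\nu(H)\le C/\delta^2,\qquad\|Q-H/n\|_1\le C(\delta+1/p)n.$$

By the Weierstrass theorem, there is an odd polynomial $\psi(x)=x\chi(x^2)$ with $|\psi(x)|\le1$ and $x\psi(x)\ge x-\delta$ on $[0,C/\delta^2]$. It depends only on $K$ and $\delta$.

Put $M=H\chi(H^\top H)$, which applies $\psi$ to the singular values of $H$. Then $\|M\|\le1$ and $\langle H,M\rangle\ge\|H\|_1-\delta n^2$. This gives the lower bound on $\langle Q,M\rangle$. Every monomial of $M$ has odd degree, so (3.3) bounds $\nu(M)$ in terms of $K$ and $\delta$. ∎

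The last lemma locates the part of the error that comes from the mean.

**Lemma 4.4.** *There are a subspace $\mathcal V\subset\mathbb R^m$ of dimension at most $p^4$ and a matrix $L'=(I\otimes\Pi_{\mathcal V})L'(\Pi_{\mathcal U}\otimes I)$ such that*

$$\|L-L'\|_1\le Cf/p,\qquad\|L'\|_F\le Cpf/\sqrt n.$$

*Proof.* By (4.7) and duality, $L_0=R+P$ with $\|R\|_1\le Cp\sqrt{f\ell}$ and $\|P^\flat\|_1\le Cp\sqrt f$. Let $\mathcal V$ be spanned by the first $p^4$ left singular vectors of $P^\flat$, and put $P'=(I\otimes\Pi_{\mathcal V})P$. Then

$$\|P'\|_F\le Cp\sqrt f,\qquad\|P-P'\|_F\le\|P^\flat\|_1/p^2\le C\sqrt f/p.$$

Since $P-P'$ has at most $Kn$ columns, $\|P-P'\|_1\le C\sqrt{nf}/p$. Take $L'=P'(U\otimes I)^\top$ and use $n\le Kf$. ∎

*Proof of Theorem 4.2.* Fix $\delta\in(0,1)$ and $B\in\mathcal K_s$. All $o(\cdot)$ terms below are uniform once $K$ and $\delta$ are fixed. We have $\|F-F_{\rm ind}\|_1\le\operatorname{tr}F+f\le3f$. So we may assume $\|B\|_1\le5f$, since otherwise $\|F-B\|_1\ge3f$. By (4.5) and Lemma 4.4,

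$$\|F-F_{\rm ind}\|_1\le\|Q\|_1+2\|L'\|_1+o(f).\tag{4.9}$$

We show that $\|F-B\|_1$ is almost as large.

*Step 1: compressing the competitor.* Take a singular value decomposition $B=\sum_ib_ix_iy_i^\top$, and put $W=\sum_ib_i(x_ix_i^\top+y_iy_i^\top)$. Then $\operatorname{tr}W\le10f$. Each partial trace of $W$ has at most $n/p$ eigenvalues above $10pf/n$. Hence there are orthogonal projections $\Pi_a$ and $\Pi_g$, each of corank at most $Cn/p$, such that

$$\Pi_a\Pi_{\mathcal U}=0,\qquad\Pi_g\Pi_{\mathcal V}=0,\qquad\|\Pi_a(\operatorname{tr}_2W)\Pi_a\|,\ \|\Pi_g(\operatorname{tr}_1W)\Pi_g\|\le10pf/n.$$

For $X=\Pi_aX\Pi_a$ and $Y=\Pi_gY\Pi_g$, write $X\otimes Y=(X\otimes I)(I\otimes Y)$. Cauchy–Schwarz gives

$$|\langle B,X\otimes Y\rangle|\le\langle W,XX^\top\otimes I\rangle^{1/2}\langle W,I\otimes Y^\top Y\rangle^{1/2}\le\frac{10pf}n\|X\|_F\|Y\|_F.$$

Put $\Pi_0=\Pi_a\otimes\Pi_g$. Then $\mathcal R(\Pi_0B\Pi_0)$ has rank at most $s$ and norm at most $10pf/n$. Its singular value decomposition and (3.1) show that, for every $M$,

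$$|\langle B,\Pi_0M\Pi_0\rangle|\le10\,\nu(M)\,spf/n.\tag{4.10}$$

Also put $\Pi_1=(I-\Pi_{\mathcal U})\otimes\Pi_{\mathcal V}$ and $\Pi_2=\Pi_{\mathcal U}\otimes I$. The projections $\Pi_0,\Pi_1,\Pi_2$ are mutually orthogonal. The blocks $(0,0)$, $(1,2)$ and $(2,1)$ occupy distinct block rows and distinct block columns, so

$$\|F-B\|_1\ge\|\Pi_0(F-B)\Pi_0\|_1+\|\Pi_1(F-B)\Pi_2\|_1+\|\Pi_2(F-B)\Pi_1\|_1.\tag{4.11}$$

*Step 2: the diagonal block.* Since $\Pi_0\bar v=0$, this block equals $\Pi_0(Q+Q_0-B)\Pi_0$. Take $M$ from Lemma 4.3 and test the block against $M'=\Pi_0M\Pi_0$.

The difference $M-M'$ has norm at most $2$ and rank at most $Cn^2/p$. Hence $\|(M-M')^\Gamma\|\le Cn/\sqrt p$, and Lemma 4.2 gives $\langle Q,M'\rangle=\langle Q,M\rangle+o(n)$.

Since $\mathcal Z'$ is independent of $\mathcal G$, we have $\mathbb E\|\mathcal G^\top D\mathcal Z'\|_F^2\le\ell\|D\|^2$ for every $D$. By (3.2), it follows that $|\langle Q_0,M'\rangle|\le\Lambda\ell=o(n)$. By (4.10), $\langle B,M'\rangle=o(f)$. Therefore

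$$\|\Pi_0(F-B)\Pi_0\|_1\ge\|Q\|_1-C\delta f-o(f).\tag{4.12}$$

*Step 3: the off-diagonal blocks.* Since $\Pi_1\bar v=0$,

$$\Pi_1(F-B)\Pi_2=\Pi_1(S+L-B)\Pi_2,\qquad S=Q+Q_0\succeq0.$$

The covariance bound gives $\operatorname{tr}Q_0\le n$ and $\operatorname{tr}(\Pi_2Q_0)\le K$. Applying (4.6) to $I$ and to $\Pi_2$, we get $\operatorname{tr}S=O(n)$ and $\operatorname{tr}(\Pi_2S)=o(n)$. Hence

$$\|\Pi_1S\Pi_2\|_1\le(\operatorname{tr}S\cdot\operatorname{tr}(\Pi_2S))^{1/2}=o(n).$$

Up to $o(f)$ in trace norm, the block is therefore $L'-E$, where

$$E=(\Pi_{\mathcal U}\otimes\Pi_{\mathcal V})L'+\Pi_1B\Pi_2.$$

The first term has rank at most $Kp^4$, and so does each Kronecker term of the second. Thus $\operatorname{rank}E\le(s+1)Kp^4$. By Weyl's inequalities for singular values,

$$\|L'-E\|_1\ge\|L'\|_1-\sqrt{\operatorname{rank}E}\,\|L'\|_F\ge\|L'\|_1-Cp^3\sqrt{s/n}\,f=\|L'\|_1-o(f).$$

The same argument with $B^\top$ handles the other off-diagonal block.

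Combining these bounds with (4.9), (4.11) and (4.12) gives

$$\|F-B\|_1\ge\|F-F_{\rm ind}\|_1-C\delta f-o(f).$$

Since $\operatorname{tr}F=(1+o(1))f$, it remains to choose $\delta$ small and then $n$ large. ∎

## 5 Consequences for TKFAC

**Optimality and eigenvalue correction.** The next theorem applies whenever $F_{\rm ind}$ is a single Kronecker product, as it is in every fully-connected layer.

**Theorem 5.1.** *In the setting of Theorem 4.2, suppose that $F_{\rm ind}$ is a Kronecker product of positive semidefinite matrices. Put $\omega=\log^2n\,\sqrt{\ell/n}$. Then $\|T(F)-F_{\rm ind}\|_1\le C\omega\operatorname{tr}F$. Consequently, after enlarging $n_0$,*

$$\|F-T(F)\|_1\le\min_{B\in\mathcal K_s}\|F-B\|_1+\varepsilon\operatorname{tr}F.$$

*Moreover, take any orthonormal product eigenbasis $(x_\alpha\otimes y_i)$ of $T(F)$. Replacing the eigenvalues of $T(F)$ by the diagonal entries of $F$ in this basis changes $T(F)$ by at most $C\omega\operatorname{tr}F$ in trace norm.*

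*Proof.* Apply (4.8) to $X\otimes I$ and $I\otimes Y$ with $\|X\|,\|Y\|\le1$. This shows that both partial traces of $F-F_{\rm ind}$ have trace norm at most $C\omega f$. Lemma 3.1 gives the first claim, and Theorem 4.2 then gives the second.

The size of the eigenvalue correction is $\langle F-T(F),M\rangle$ for some $M=\sum_{\alpha,i}\pm\,x_\alpha x_\alpha^\top\otimes y_iy_i^\top$. This matrix satisfies $M^\Gamma=M$ and $\|M\|=1$. So (4.8) and the first claim apply. ∎

**Convolutional layers.** For convolutions, Gao et al. retain only the terms

$$F_{\rm loc}=\sum_t\mathbb E[a_ta_t^\top\otimes g_tg_t^\top],$$

whose trace-restricted approximation is $T(F_{\rm loc})$. Suppose that (A1) and (A3) hold, and that the patches have a common law with $\mathbb E|a_t|^2\ge n\sigma^2/K$. Then $F_{\rm loc}$ is the Fisher block of the fully-connected layer $(a_t,\sqrt\ell\,g_t)$, with $t$ chosen uniformly and independently. That layer satisfies Assumption 4.1. It follows that $T(F_{\rm loc})$ approximates $F$ optimally, in the sense of Theorem 5.1, in each of two cases.

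1. *The assumption of Gao et al. holds, and $\ell$ is arbitrary.* In this case $F=F_{\rm loc}$, and Theorem 5.1 applies directly.
2. *We know only that $\mathbb E[g_tg_u^\top]=0$ for $t\ne u$, and $\ell\le n/\log^{36}n$.* In this case the two layers have the same $F_{\rm ind}$. Theorem 5.1 shows that $T(F_{\rm loc})$ is close to it, and Theorem 4.2 shows that it is optimal for $F$.

The second case uses neither the assumption of Gao et al. nor the independence assumption of Grosse and Martens (2016).

**Images of any size.** The bound on $\ell$ can also be dropped when derivatives at distant locations are conditionally uncorrelated.

**Theorem 5.2.** *Let the locations form the torus $\mathbb Z_k^2$, and let Assumption 4.1 hold. Suppose that the law of $\mathcal A$ is translation invariant, that $\mathbb E|a_t|^2\le Kn\sigma^2$, and that*

$$\mathbb E[g_tg_u^\top\mid\mathcal A]=0\quad\text{whenever }\|t-u\|_\infty>K.\tag{5.1}$$

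*Then the conclusion of Theorem 4.2 holds for every $k$, with $n_0$ independent of $k$. Moreover, $F_{\rm ind}$ is a sum of at most $(2K+1)^2$ Kronecker products.*

Condition (5.1) holds exactly for a fully convolutional network with a bounded receptive field, when the labels of different pixels are sampled independently from the model. Given the input, the output scores are then independent and centered, and distant derivatives are linear in disjoint sets of them.

*Proof.* The last claim follows by grouping the terms of $F_{\rm ind}$ by $t-u$.

Put $w=\lceil n^{1/4}\rceil$. If $k<2w$, Theorem 4.2 applies directly. Otherwise, choose a uniformly random $w\times w$ window, independently of the data. Restrict the layer to this window and multiply its derivatives by $k/w$.

By translation invariance, the new activations have the law of those in a fixed window, so they satisfy (A1). Both $\tau$ and the left side of (A3) are unchanged. The new matrices $F^w$ and $F^w_{\rm ind}$ arise from $F$ and $F_{\rm ind}$ by multiplying the term $(t,u)$ by

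$$\frac{k^2}{w^2}\,\mathbb P(t\text{ and }u\text{ both lie in the window}).$$

This number lies in $[1-2K/w,1]$ when $\|t-u\|_\infty\le K$. All other terms vanish by (5.1). Hence

$$\|F-F^w\|_1\le\frac Cw\sum_t\mathbb E[|a_t|^2|g_t|^2]\le\frac Cw\,n\sigma^2\tau\le\frac Cw\operatorname{tr}F_{\rm ind}.$$

The middle inequality follows from (3.4) and (3.5), applied at a uniformly random location. The same bound holds for $F_{\rm ind}-F^w_{\rm ind}$. So the window layer satisfies Assumption 4.1 with constant $2K$. Theorem 4.2 applies to it, and the triangle inequality finishes the proof. ∎

## 6 Examples

**TKFAC can be strictly better than KFAC.** Let $z\sim N(0,I_n)$, and let $\rho$ be independent of $z$ and uniform on $\{1,\sqrt3\}$. Put $a=\rho z$. Let $g=\pm e_1$ if $\rho=1$, and $g=\pm e_2$ otherwise. The rescaled pair $(z,\rho g)$ satisfies our hypotheses. Here

$$F=T(F)=I\otimes\operatorname{diag}(\tfrac12,\tfrac32),$$

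while KFAC returns $I\otimes\operatorname{diag}(1,1)$. The relative errors in trace norm are $0$ and $1/2$.

**The number of terms is sharp.** Let $a=(b,z)\in\mathbb R^{n+1}$, where $b$ is a constant and $z\sim N(0,I_n)$. Consider the network $|Wa|^2/2$ at $W=I$, with a unit-variance Gaussian likelihood. Then $g=\xi a$ for an independent standard Gaussian $\xi$. Put $\iota=\sum_{\alpha\ge1}e_\alpha\otimes e_\alpha$. Wick's formula gives

$$F-F_{\rm ind}=b^2\sum_{\alpha=1}^n\big(e_0e_\alpha^\top\otimes e_\alpha e_0^\top+e_\alpha e_0^\top\otimes e_0e_\alpha^\top\big)+R,$$

$$R=\sum_{\alpha,\beta\ge1}e_\alpha e_\beta^\top\otimes e_\beta e_\alpha^\top+\iota\iota^\top+b^2\big((e_0\otimes e_0)\iota^\top+\iota(e_0\otimes e_0)^\top\big).$$

The $n$ summands in the first line and the matrix $R$ act on mutually orthogonal subspaces. Adding $k$ of these summands to $F_{\rm ind}$ costs $2k$ Kronecker terms. It lowers the trace-norm error by $2kb^2$ and the squared Frobenius error by $2kb^4$.

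For $b^2=n$, we have $\operatorname{tr}F\sim4n^2$ and $\|F-F_{\rm ind}\|_1\sim3n^2$. So the relative error of TKFAC tends to $3/4$. By Theorem 5.1, no sum of $n/\log^{36}n$ terms lowers this limit. With $cn$ terms, for $0<c\le2$, the limit falls to at most $(3-c)/4$.

For $b^2=\sqrt n$, both $\|F\|_F$ and $\|F-F_{\rm ind}\|_F$ have order $n$. Thus $cn$ terms can also give a constant improvement in the Frobenius norm.

**The number of locations is sharp.** Let $d=m=n$, and let $\mathcal A$ have independent standard Gaussian entries. For a nonzero $\Sigma\succeq0$, consider the bilinear pooling network $\Sigma^{1/2}\operatorname{vec}(W\mathcal A\mathcal A^\top)$ with a unit-variance Gaussian likelihood. Then $\mathcal G=\Xi\mathcal A$, where $\operatorname{vec}\Xi\sim N(0,\Sigma)$ is independent of $\mathcal A$. Assumption 4.1 holds for large $n$ and every $\ell$.

The matrix $S=\mathcal A\mathcal A^\top$ satisfies $\mathbb E[SXS]=\ell^2X+\ell X^\top+\ell\operatorname{tr}(X)I$. Therefore

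$$F=F_{\rm ind}+\ell^2\Sigma+\ell\Sigma^\Gamma,\qquad F_{\rm ind}=\ell\,I\otimes\operatorname{tr}_1\Sigma.$$

Let $n$ be even, let $J$ be a diagonal sign matrix of trace zero, and take $\Sigma=I+J\otimes J$. Then

$$F=\ell(n+\ell+1)\,I+\ell(\ell+1)\,J\otimes J.$$

Two Kronecker terms represent $F$ exactly. Yet both $T(F)$ and $F_{\rm ind}$ have relative trace-norm error $(\ell+1)/(n+\ell+1)$, which tends to $c/(1+c)$ when $\ell\sim cn$.

For general $\Sigma$, the same formula gives $\|F/\ell^2-\Sigma\|_1\le(2n/\ell)\operatorname{tr}\Sigma$. So when $\ell\gg n$, every positive semidefinite matrix is close to a multiple of such a Fisher block.

## 7 Conclusion and future work

In wide fully-connected layers with concentrated activations, TKFAC is asymptotically as accurate as any sum of $n/\mathrm{polylog}(n)$ Kronecker products. In this regime, that settles the comparison with KFAC up to a vanishing term. With shared weights, the optimal accuracy is reached using only second moments, including those between different locations. The width sets the limit on both the number of terms and the number of locations.

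The results have limitations. They concern the population block rather than a small mini-batch, and they measure approximation error rather than the speed of training. Conditions (A1) and (A2) exclude activations of low effective dimension and mixtures of widely separated classes, for which further Kronecker terms may help. The exponent $36$ has not been optimized.

Two questions remain. The first is whether $\ell,s=o(n)$ suffices in Theorem 4.2. The second is whether, for centered activations, trace-norm optimality extends to nearly $n^2$ terms, as Frobenius optimality does.
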